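# A Facet-Counting Proof of the Monotone Hirsch Conjecture for 0-1 Polytopes and Related Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matsui and Tamura proved the monotone Hirsch conjecture for two classes of polyhedra: the 0-1 polytopes, and the polyhedra with two adjacency properties that they call A and B. Their proof first bounds the length of a path by the dimension, and then obtains the Hirsch bound by a case distinction and an induction over facets.

This paper gives a direct proof of both theorems that needs neither stage. For each class, a few lines produce a path to an optimal vertex along which the objective value never increases and every step reaches a facet not met before. Counting these facets gives the bound. For the second class, the proof needs only Property A and a weakened form of Property B.

## 1 Introduction

A run of the simplex method traces a path along the edges of a polyhedron, and the objective value never becomes worse along it. The monotone Hirsch conjecture asserts that, on a $d$-dimensional polyhedron with $f$ facets, some such path reaches an optimal vertex in at most $f-d$ steps. Todd [11] disproved it, and Santos [9] showed that the bound can fail for polytopes even when the objective is ignored.

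The bound does hold for important polyhedra of combinatorial optimization. Naddef [7] proved the Hirsch conjecture for the *0-1 polytopes*, i.e., the convex hulls of sets of 0-1 vectors. Matsui and Tamura [6] proved the monotone version for the polyhedra satisfying Properties A and B below (their Theorem 4.2) and for all 0-1 polytopes (their Theorem 5.2).

The proofs of these bounds known to us have two stages; see [6, 7] and [13, Theorem 29], and also the condensed account in the companion to [3]. The first stage finds a path of length at most $d$. Under Properties A and B, this is done by permuting the steps of a path and proving that they are linearly independent. The second stage distinguishes two cases. If $f\ge 2d$, the first stage suffices. Otherwise the end vertices share a facet, and one applies induction to that facet after checking that it belongs to the same class. Other proofs of the first stage for 0-1 polytopes appear in [2, 4].

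We replace both stages by one count: if every step reaches a new facet, then there are at most $f-d$ steps. This count is classical, being the reason why non-revisiting paths satisfy the Hirsch bound [3, 5]. Our contribution is to show that it applies directly to both classes. The other ingredients have the following precedents.

- Under Properties A and B, we use the same path as Matsui and Tamura, and statement $(*)$ below is essentially their Theorem 3.2. The new step is to apply $(*)$ to the facets at the intermediate vertices as well as to the objective. A related link between sign-compatible and monotone walks appears in [1].
- For 0-1 polytopes, the idea of walking inside a face that contains the target comes from [6, 7]. Lemma 2.1 is equivalent to Lemma 3 of Sanità [8], who uses it for a different purpose, namely to bound the number of simplex pivots. We include its short proof.

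Section 2 fixes the terminology, Section 3 constructs the paths, and Section 4 counts their steps. Section 5, which the main theorem does not need, recovers the further properties of the paths stated in [6].

## 2 Fundamental properties

Let $P\subseteq R^n$ be a polyhedron with at least one vertex, of dimension $d(P)$ and with $f(P)$ facets. It need not be bounded or full-dimensional. Recall that the nonempty faces of $P$ are the sets of minimizers of linear functions that attain a minimum on $P$. Besides the basic properties of faces, we use only three textbook facts [10, Chapter 8], [12, Lemma 3.6].

**(F1)** A nonempty face is the intersection of the facets containing it, the empty intersection being $P$. So if a face misses a point of $P$, some facet containing the face misses that point.

**(F2)** Every vertex lies on at least $d(P)$ facets.

**(F3)** If $x$ and $v$ are vertices of a polytope $F$, then $v-x$ is a nonnegative combination of the vectors $y-x$, where $y$ runs over the vertices adjacent to $x$ in $F$.

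A sequence $(x^0,\dots,x^K)$ of distinct vertices has *length* $K$. It is a *path* if consecutive vertices are adjacent. As in [6], it is a *monotone vertex sequence* if, for each coordinate $j$, the numbers $x^0_j,\dots,x^K_j$ are non-decreasing or non-increasing. We say that a path *reaches new facets* if each $x^k$ with $k\geq1$ lies on a facet containing none of $x^0,\dots,x^{k-1}$.

The proof of the main theorem uses the 0-1 hypothesis only through the next lemma.

**Lemma 2.1** *Let $v$ be a vertex of a 0-1 polytope $P$. For a vertex $x$, let $S(x)$ be the set of facets containing both $x$ and $v$. If $x$ and $y$ are distinct vertices, then $S(x)\ne S(y)$.*

**Proof.** Choose $j$ with $x_j\ne y_j$. The face $\{z\in P\mid z_j=v_j\}$ contains $v$ and exactly one of $x,y$. By (F1), so does some facet. □

The second class is defined in [6] by the following two properties.

**Property A:** For any two distinct non-adjacent vertices $x,z$, there is a vertex $y$ such that $(x,y,z)$ is a monotone vertex sequence.

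**Property B:** For any monotone vertex sequence $(x,y,z)$, the point $x-y+z$ is a vertex of $P$.

We need only a weaker form of the latter.

**Property B′:** For any monotone vertex sequence $(x,y,z)$, the point $x-y+z$ lies in $P$.

## 3 Paths on combinatorial polyhedra

In this section, $x^0$ is any vertex of $P$, and $v$ is any vertex minimizing $cx$ over $P$, where $c\in R^n$.

**Theorem 3.1** *If $P$ satisfies Properties A and B′, there is a path from $x^0$ to $v$ that reaches new facets and along which $cx$ does not increase.*

**Proof.** Take a longest monotone vertex sequence $(x^0,\dots,x^K=v)$. It is a path, since otherwise Property A would let us insert a vertex between two consecutive terms. (The inserted vertex is not already in the sequence, because in a coordinatewise monotone list all terms between two equal terms are equal.)

For $1\le i\le k\le K$, the point $x^{i-1}-x^i+x^k$ lies in $P$. This is trivial for $i=k$ and is Property B′ for $i<k$. Comparing this point with $x^k$ gives:

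$$\text{if } x^k \text{ minimizes } ax \text{ over } P, \text{ then } ax^0\ge ax^1\ge\dots\ge ax^k. \tag{$*$}$$

With $a=c$ and $k=K$, this says that $cx$ does not increase. For $k\ge1$, (F1) gives a facet containing $x^k$ but not $x^{k-1}$. Write it as the set of minimizers of $ax$. Then $(*)$ gives $ax^0\ge\dots\ge ax^{k-1}>ax^k$, so the facet contains none of $x^0,\dots,x^{k-1}$. □

**Theorem 3.2** *If $P$ is a 0-1 polytope, there is a path from $x^0$ to $v$ that reaches new facets and along which $cx$ does not increase.*

**Proof.** At a vertex $x\ne v$, let $F$ be the intersection of the facets in $S(x)$. This face contains $x$ and $v$, and $cv\le cx$. So by (F3), $x$ has a neighbor $y$ in $F$ with $cy\le cx$. Move to $y$.

Since $y\in F$, we have $S(x)\subseteq S(y)$, and the inclusion is strict by Lemma 2.1. Starting at $x^0$, we thus obtain
$$S(x^0)\subsetneq S(x^1)\subsetneq S(x^2)\subsetneq\cdots.$$
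Hence the walk repeats no vertex and must stop, which it does only at $v$. A facet in $S(x^k)\setminus S(x^{k-1})$ contains $x^k$ and none of $x^0,\dots,x^{k-1}$. □

## 4 Monotone Hirsch conjecture

We use the formulation of [6].

**Monotone Hirsch Conjecture** Let $x^0$ be a vertex of $P$, and suppose that $\min\{cx\mid x\in P\}$ is attained at a vertex. Then there is a path $(x^0,\dots,x^K)$ such that $x^K$ is optimal, $cx^0\ge\dots\ge cx^K$, and $K\le f(P)-d(P)$.

**Theorem 4.1** *The monotone Hirsch conjecture holds for every 0-1 polytope. It also holds for every polyhedron satisfying Properties A and B′, and in particular for every polyhedron satisfying Properties A and B. In each case, the path can be chosen to end at any prescribed optimal vertex.*

**Proof.** Take the path of Theorem 3.1 or Theorem 3.2. By (F2), at least $d(P)$ facets contain $x^0$, and each of the $K$ steps reaches a further one. Hence $d(P)+K\le f(P)$. □

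## 5 Discussions

The proof is now complete. It used no bound by the dimension, no comparison of $f(P)$ with $2d(P)$, and no induction over facets. For 0-1 polytopes, the new facets all contain $v$, so the length is even bounded by the number of facets that contain $v$ but not $x^0$.

Property B′ gives a strictly larger class than Property B. Consider the trapezoid with vertices $p=(0,0)$, $q=(1,1)$, $r=(2,1)$ and $s=(3,0)$. Up to reversal, its monotone triples are $(p,q,r)$ and $(q,r,s)$, one for each diagonal, so Property A holds. The points $p-q+r=(1,0)$ and $q-r+s=(2,0)$ lie in the trapezoid but are not vertices. Thus Property B′ holds and Property B fails.

Matsui and Tamura also observe that their paths are monotone vertex sequences of length at most $\min\{d(P),f(P)-d(P)\}$. The same holds for ours in their two classes.

**Proposition 5.1** *The path of Theorem 3.2 is a monotone vertex sequence of length at most $d(P)$. So is the path of Theorem 3.1 when $P$ satisfies Properties A and B.*

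**Proof.** For the first path, let $F_k$ be the intersection of the facets in $S(x^k)$. By (F1), it is the smallest face containing $x^k$ and $v$. Each step reaches a new facet through $v$, so $F_0\supsetneq\dots\supsetneq F_K$ and $K\le d(P)$. If $x^k_j=v_j$, then $F_k$ lies in the face $\{z\in P\mid z_j=v_j\}$, and so do all later vertices. Hence each coordinate changes at most once.

The second path is a monotone vertex sequence by construction. We give a shortened proof of the fact, due to [6], that its steps $u^i=x^i-x^{i-1}$ are linearly independent. This implies $K\le d(P)$.

For $T\subseteq\{1,\dots,K\}$, put $x(T)=x^0+\sum_{i\in T}u^i$. We claim that $x(T)$ is a vertex, and use induction on $k=\max T$, the case $T=\emptyset$ being clear. Let $T'=\{1,\dots,k\}\setminus T$. Then $x(T')$ is a vertex by induction, and it lies coordinatewise between $x^0$ and $x^k$. Hence $x(T)=x^0-x(T')+x^k$ is a vertex: trivially if $x(T')\in\{x^0,x^k\}$, and by Property B otherwise.

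Given a nonzero $\lambda\in R^K$, let $T=\{i\mid\lambda_i<0\}$, and choose $a$ so that $x(T)$ is the only minimizer of $ax$ over $P$. Comparison with $x(T\setminus\{i\})$ or $x(T\cup\{i\})$ gives $au^i<0$ for $i\in T$ and $au^i>0$ for $i\notin T$. Therefore $\sum_i\lambda_i\,au^i>0$, and so $\sum_i\lambda_iu^i\ne0$. □

Like those of [6, 7], both constructions use an optimal vertex known in advance. For pivot rules on 0-1 polytopes that do not, see [2, 8].
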